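# Nominal Logic Programming in Pure Prolog, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** αProlog extends Prolog with names, binding, and unification modulo α-equivalence. We show that its core, the name-restricted new-goal programs, can be compiled clause by clause to pure Prolog with the occurs check. Logic variables remain logic variables and α-equivalence becomes syntactic equality. Search trees and answers are preserved, at a cost in steps linear in the number of names in scope.

We then determine how far such compilation extends. Over λ-terms, adding relations definable from equality, freshness, swapping and abstraction to the core yields exactly four constraint languages, and the language generated by a given relation is computable. Under compositional, terminating translations, the first three correspond exactly to pure Prolog, Prolog with disequality, and Prolog with a further non-subterm constraint. The fourth translates to none of these. Neither of the last two translates to any constraint domain that lacks the independence property, such as real or Presburger arithmetic.

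> One man's constant is another man's variable.
> —Alan Perlis [1982]

## 1. Introduction

A logic program can be run on data that are only partly known. This ability is easily lost when the data contain binders. Consider the clause

$$p(Y)\;\text{:-}\;\mathsf{new}\ \mathsf a.\ \exists X.\ Y\approx\langle\mathsf a\rangle X\wedge q(X),$$

which opens an abstraction with a fresh name and passes its body to $q$. A Prolog programmer using de Bruijn indices might implement it by a predicate that traverses $Y$ and replaces an index by the new name. That works when $Y$ is ground. When $Y$ is unknown, the traversal enumerates terms, and a query that should have had one answer, or should have failed at once, may run forever.

Cheney and Urban [2008] met this difficulty by changing the language. Their αProlog is based on nominal logic [Pitts 2003] and solves equations by nominal unification [Urban et al. 2004]. The language $L_\lambda$ [Miller 1991] likewise has its own unification algorithm. Cheney and Urban also raise the prospect of supporting nominal terms as a constraint domain within an existing logic programming system. This leads to a basic question: *which features of nominal logic programming need a new constraint solver?*

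We show that binding and fresh name generation do not. Under the representation developed below, the clause above becomes the pure Prolog clause

$$p(K,[bind(M,F),S\mid T])\;\text{:-}\;q([id\mid K],[F,S,M\mid T]).$$

It performs no traversal and works in every mode. What does need more than Prolog is the use of an *unknown* name where a known one is expected. Over λ-terms this happens at exactly three levels.

| Language | New feature | Least of our three targets that suffices |
|---|---|---|
| $\mathsf N_0$ | binding, swapping and freshness for known names | pure Prolog |
| $\mathsf N_1$ | inequality of unknown names | Prolog with $\mathit{dif}$ |
| $\mathsf N_2$ | freshness of an unknown name | Prolog with $\mathit{dif}$ and $\mathit{absent}$ |
| $\mathsf N_3$ | abstraction over an unknown name | none |

Here $\mathit{absent}(s,t)$ says that $s$ is not a subterm of $t$. The negative claims concern translations that preserve conjunction and satisfiability and terminate on constraints. Some such restriction is necessary, since Prolog can interpret any language by passing around a ground description of its state.

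The article proceeds as follows.

- Section 2 introduces the representation by examples, and Section 3 defines the source and target languages.
- Section 4 compiles $\mathsf N_0$, $\mathsf N_1$ and $\mathsf N_2$, over any monomorphic signature whose types are inhabited. Answers, termination and finite failure are preserved. For $\mathsf N_0$, so is the whole search tree.
- Section 5 proves the lower bounds in the table. It also shows that freshness of an unknown name is beyond every constraint domain without the independence property.
- Section 6 proves that the table is exhaustive over λ-terms: every extension of $\mathsf N_0$ by relations definable in $\mathsf N_3$ is equivalent to one of its four rows.
- Section 7 gives applications, Section 8 discusses previous work, and Section 9 concludes.

## 2. Programming with Occurrence Maps

Our running signature, the *λ-signature*, has a name type $id$, a data type $exp$, and constructors

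$$var:id\to exp,\qquad app:exp\times exp\to exp,\qquad lam:\langle id\rangle exp\to exp.$$

With $k$ names in scope, a term is represented by a list of $k+2$ first-order terms. The second entry is the *shape*, obtained by erasing abstractions and replacing names by $0$. For each name in scope there is then a *map*, a copy of the shape in which the free occurrences of that name are marked $1$. The first entry is the *body*, in which each abstraction stores the map of the name it binds.

**Example 2.1.** With $\mathsf a,\mathsf b$ in scope, the term $\mathsf a\,(\lambda\mathsf c.\,\mathsf c\,\mathsf b)$ has the following entries, where we omit $var$:

$$\begin{array}{ll}
\text{body}&app(0,lam(bind(app(1,0),app(0,0))))\\
\text{shape}&app(0,lam(app(0,0)))\\
\text{map of }\mathsf a&app(1,lam(app(0,0)))\\
\text{map of }\mathsf b&app(0,lam(app(0,1)))
\end{array}$$

Constructors act entry by entry, and swapping exchanges two maps. A name is fresh when its map *equals* the shape. Abstraction moves a map into the body and puts the shape in its place. None of these operations inspects an entry.

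**Example 2.2.** Let $X=[F,S,M,N]$ and $Y=[F',S',M',N']$. The equation $\langle\mathsf a\rangle X\approx\langle\mathsf b\rangle Y$ becomes

$$[bind(M,F),S,S,N]=[bind(N',F'),S',M',S'].$$

Its most general unifier gives $X=[F,S,M,S]$ and $Y=[F,S,S,M]$. This is the expected answer: $\mathsf b\mathrel\#X$ and $Y\approx(\mathsf a\ \mathsf b)\cdot X$.

Most lists represent no term. For instance, $[0,0,1,1]$ describes a name that is both $\mathsf a$ and $\mathsf b$. Checking well-formedness would bring back the traversal we wanted to avoid. We will prove that no check is needed, because every list can be decoded in a way that respects all the operations.

## 3. Nominal Terms, Constraint Languages, and Logic Programs

### 3.1 Syntax and semantics

Types are $\sigma::=\nu\mid\delta\mid\langle\nu\rangle\sigma$, where $\nu$ is a name type and $\delta$ a data type. Function symbols return data types, and every type is assumed inhabited. Terms and goals are

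$$\begin{aligned}
t&::=X\mid\mathsf a\mid f(\vec t)\mid\langle a\rangle t\mid(a\ b)\cdot t\\
G&::=\top\mid p(\vec t)\mid t\approx u\mid a\mathrel\#t\mid G\wedge G'\mid G\vee G'\mid\exists X.G\mid\mathsf{new}\ \mathsf a.G,
\end{aligned}$$

where $\mathsf a$ is a name constant and $a,b$ are terms of name type. We call the places occupied by $a$ and $b$ *name positions*. A program is a finite list of closed clauses $\forall\vec X.\,G\Rightarrow p(\vec t)$. These are the new-goal clauses of Cheney and Urban [2008, Section 5.3.1], without equivariance constraints.

Variables range over ground terms modulo α-equivalence. We write $fn(t)$ for the free names of $t$, so $\mathsf a\mathrel\#t$ means $\mathsf a\notin fn(t)$. If $\mathsf a\mathrel\#Y$ for an abstraction $Y$, then $Y@\mathsf a$ is the unique $t$ with $Y=\langle\mathsf a\rangle t$. Truth is invariant under permutations of names. The goal $\mathsf{new}\ \mathsf a.G$ holds if $G$ holds for some, equivalently every, name fresh for its other names and the values of its variables.

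A goal is *pure* if it has no predicate symbols. A pure goal without free names *defines* a relation.

**Definition 3.1.** The language $\mathsf N_0$ allows only name constants in name positions. The language $\mathsf N_1$ also allows $a\mathrel\#b$ for arbitrary terms of name type. The language $\mathsf N_2$ allows all constraints $a\mathrel\#t$. The language $\mathsf N_3$ has no restriction.

Thus $\mathsf N_0$ is the name-restricted fragment, for which nominal unification suffices. The constraints of $\mathsf N_2$ are those handled by the implementation described by Cheney and Urban [2008, Section 5.3.3].

By introducing existential variables, we may assume that programs and queries in $\mathsf N_2$ are *flat*. This means that atoms have distinct variables as arguments and that constraints have one of the forms

$$X\approx Y,\quad X\approx\mathsf a,\quad X\approx f(\vec Y),\quad X\approx\langle\mathsf a\rangle Y,\quad X\approx(\mathsf a\ \mathsf b)\cdot Y,\quad\mathsf a\mathrel\#X,\quad A\mathrel\#X.$$

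### 3.2 Search trees

A *state* is a goal in which some subformulas are marked as pending. Initially the whole query is pending. A step selects a pending subformula and acts as follows.

- An atom is replaced by the body of one of its clauses, and a disjunction by one of its disjuncts. The replacement is pending.
- A conjunction or quantifier passes its mark to its immediate subformulas.
- A constraint or $\top$ loses its mark.

The *residue* of a state is obtained by replacing pending subformulas by $\top$. A step fails if it makes the residue unsatisfiable. If nothing is pending, the residue is an *answer*. A selection rule determines a finitely branching *search tree*.

This is Cheney and Urban's operational semantics with equational resolution, except that we pass parameters by renaming and leave quantifiers in place. Their constraint store is a prenex form of the residue.

### 3.3 Target languages

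Let $\mathbb T$ be the set of finite ground first-order terms over a signature with infinitely many constants. We consider three targets, with search trees defined as above.

- $\mathsf H_0$ is pure Prolog with the occurs check.
- $\mathsf H_1$ adds the constraint $\mathit{dif}(s,t)$, meaning $s\ne t$.
- $\mathsf H_2$ further adds $\mathit{absent}(s,t)$, meaning that $s$ is not a subterm of $t$, proper or otherwise.

These are familiar constraints from relational programming [Byrd et al. 2012]. An answer consists of a substitution together with a conjunction of $\mathit{dif}$ and $\mathit{absent}$ constraints. We will use the following observation.

**Lemma 3.2.** *A solution of a conjunction of $\mathit{dif}$ and $\mathit{absent}$ constraints remains a solution if the values of some variables are replaced by distinct new constants.*

*Proof.* Substituting the old values for the new constants preserves equality and the subterm relation. So any violation after the replacement was already a violation before it. ∎

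## 4. Compilation

### 4.1 Codes

Partition the names of each type $\nu$ into infinitely many *inner* names and the following *outer* names: a name $\mathsf o^\nu_\tau$ for every $\tau\in\mathbb T$, and a default name $\mathsf o^\nu_*$. Names in scope will always be inner.

For each $\nu$, reserve an infinite set of constants that are used for nothing else. Call $\mathsf o^\nu_n$ *standard* if $n$ is reserved for $\nu$. The symbols $0$, $1$, $bind$ and the list constructors are distinct from the source symbols.

**Definition 4.1.** A *code* $x$ consists of elements $x_\bullet$, $x_0$ and $x_{\mathsf a}$ of $\mathbb T$, where $\mathsf a$ ranges over inner names and $x_{\mathsf a}=x_0$ for all but finitely many $\mathsf a$. We use the following operations.

1. A type-preserving permutation of inner names acts by $(\pi\cdot x)_{\pi(\mathsf a)}=x_{\mathsf a}$, leaving $x_\bullet$ and $x_0$ unchanged.
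2. The code $\hat{\mathsf a}$ has $1$ in component $\mathsf a$ and $0$ elsewhere.
3. The code $\hat f(x^1,\dots,x^n)$ is formed by applying $f$ in every component.
4. The code $\hat\lambda_{\mathsf a}x$ is obtained from $x$ by replacing $x_\bullet$ by $bind(x_{\mathsf a},x_\bullet)$ and $x_{\mathsf a}$ by $x_0$.

Consider a term whose free names are inner or standard, and choose its bound names to be inner. Define

$$enc(\mathsf a)=\hat{\mathsf a},\qquad enc(f(\vec t))=\hat f(enc(\vec t)),\qquad enc(\langle\mathsf a\rangle t)=\hat\lambda_{\mathsf a}\,enc(t).$$

Let $enc(\mathsf o^\nu_n)$ have $n$ in component $\bullet$ and $0$ elsewhere.

By induction, $enc$ commutes with permutations of inner names, and $\mathsf a\mathrel\#t$ implies $enc(t)_{\mathsf a}=enc(t)_0$. If $x_{\mathsf b}=x_0$, then

$$\hat\lambda_{\mathsf b}((\mathsf a\ \mathsf b)\cdot x)=(\mathsf a\ \mathsf b)\cdot\hat\lambda_{\mathsf a}x=\hat\lambda_{\mathsf a}x.$$

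Hence $enc$ is well defined on α-equivalence classes. A constant $n$ reserved for $\nu$ occurs in $enc(t)_\bullet$ only if $\mathsf o^\nu_n\in fn(t)$.

**Lemma 4.2 (Decoding).** *For each type $\sigma$ there is a map $dec_\sigma$ from all codes to ground terms of type $\sigma$ such that:*

1. *$dec(\pi\cdot x)=\pi\cdot dec(x)$ for permutations $\pi$ of inner names;*
2. *$x_{\mathsf a}=x_0$ implies $\mathsf a\mathrel\#dec(x)$;*
3. *$dec(\hat{\mathsf a})=\mathsf a$, $\;dec(\hat f(\vec x))=f(dec(\vec x))$, and $dec(\hat\lambda_{\mathsf a}x)=\langle\mathsf a\rangle dec(x)$, at the appropriate types;*
4. *$dec(enc(t))=t$;*
5. *if $\mathsf o^\nu_\tau\in fn(dec(x))$, then $\tau$ is a subterm of $x_\bullet$.*

*Proof.* For each type fix a default term whose free names are default names. Let $x|_j$ be obtained by taking the $j$th argument of each component of $x$, or $0$ if there is none. Define $dec$ by recursion on $x_\bullet$.

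- *Type $\nu$.* If exactly one inner name $\mathsf a$ of type $\nu$ has $x_{\mathsf a}\ne x_0$, return it. Otherwise return $\mathsf o^\nu_{x_\bullet}$.
- *Type $\delta$.* If the head of $x_\bullet$ is a source symbol $f$ with result type $\delta$, return $f(dec(x|_1),\dots,dec(x|_n))$. Otherwise return the default.
- *Type $\langle\nu\rangle\sigma$.* If $x_\bullet=bind(m,y)$, choose an inner $\mathsf a:\nu$ with $x_{\mathsf a}=x_0$. Let $x@\mathsf a$ be $x$ with $y$ in component $\bullet$ and $m$ in component $\mathsf a$, and return $\langle\mathsf a\rangle dec_\sigma(x@\mathsf a)$. Otherwise return the default.

We prove (1), (2) and independence of the choice of $\mathsf a$ by simultaneous induction. Suppose $\mathsf b$ is another possible choice. Then $x@\mathsf b=(\mathsf a\ \mathsf b)\cdot(x@\mathsf a)$, and $\mathsf b\mathrel\#dec(x@\mathsf a)$ by (2). By (1), the two choices give the same abstraction.

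Every case of the definition commutes with permutations, which gives (1). For (2), equality of two components is preserved by $x\mapsto x|_j$, and an abstraction can be opened at a name other than the one in question.

Part (3) follows from $\hat f(\vec x)|_j=x^j$ and $(\hat\lambda_{\mathsf a}x)@\mathsf a=x$. Parts (4) and (5) follow by induction. ∎

### 4.2 The translation

Let $\mathsf a_1:\nu_1,\dots,\mathsf a_k:\nu_k$ be the names in scope, innermost first. A code will be stored as $[x_\bullet,x_0,x_{\mathsf a_1},\dots,x_{\mathsf a_k}]$. Each predicate receives an extra argument $K$, whose value at run time is the ground list $[\nu_1,\dots,\nu_k,0,0]$.

For each function symbol $f$, and for the constant $0$, we add

$$\begin{aligned}
&zip_f([\,],[\,],[\,],\dots,[\,]).\\
&zip_f([N\mid K],[f(U_1,\dots,U_n)\mid X],[U_1\mid Y_1],\dots,[U_n\mid Y_n])\;\text{:-}\;zip_f(K,X,Y_1,\dots,Y_n).
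\end{aligned}$$

The translation $G^*$ commutes with $\top$, $\wedge$, $\vee$ and $\exists$. Atoms and constraints are translated as follows. All auxiliary variables are new and existentially quantified, and $\vec M$ has length $i$, or $\max(i,j)$ for a swapping.

$$\begin{array}{ll}
G&G^*\\\hline
p(\vec X)&p(K,\vec X)\\
X\approx Y&X=Y\\
X\approx f(\vec Y)&zip_f(K,X,\vec Y)\\
X\approx\mathsf a_i&zip_0(K,[F,S,\vec M\mid T])\wedge X=[F,S,\vec M[i:=1]\mid T]\\
\mathsf a_i\mathrel\#X&X=[F,S,\vec M[i:=S]\mid T]\\
X\approx(\mathsf a_i\ \mathsf a_j)\cdot Y&Y=[F,S,\vec M\mid T]\wedge X=[F,S,\vec M[i:=M_j,\,j:=M_i]\mid T]\\
X\approx\langle\mathsf a_i\rangle Y&Y=[F,S,\vec M\mid T]\wedge X=[bind(M_i,F),S,\vec M[i:=S]\mid T]
\end{array}$$

To translate $\mathsf{new}\ \mathsf a{:}\nu.\,G$, introduce for each free variable $X$ of $G$ a copy $X'$, with equations

$$X=[F_X,S_X\mid T_X]\wedge X'=[F_X,S_X,S_X\mid T_X].$$

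Then translate $G$ using the copies and $[\nu\mid K]$ in place of $K$. We regard the list of copied variables as an annotation on the quantifier, which persists as $G$ is unfolded.

A clause $p(\vec X)\;\text{:-}\;G$ becomes $p(K,\vec X)\;\text{:-}\;G^*$. A clause mentions only names that it introduces itself, so the indices $i,j$ are known at compile time.

For $\mathsf N_1$ and $\mathsf N_2$ we add

$$\begin{aligned}
&pick(N,[N\mid K],[0\mid Z],[1\mid Z],[S\mid T],S).\\
&pick(N,[N'\mid K],[0\mid Z],[0\mid U],[M\mid T],S)\;\text{:-}\;pick(N,K,Z,U,T,S).
\end{aligned}$$

For $A:\nu$, the translation of $A\mathrel\#X$ is

$$\begin{aligned}
&zip_0(K,[0,0\mid Z])\wedge X=[F,S\mid T]\wedge{}\\
&\quad\bigl((A=[0,0\mid U]\wedge pick(\nu,K,Z,U,T,S))\ \vee\ (A=[N,0\mid Z]\wedge\mathit{absent}(N,F))\bigr).
\end{aligned}$$

The first disjunct says that $A$ is the code of some $\mathsf a_i:\nu$ and that the corresponding map of $X$ equals its shape. If $X$ has name type, we use $\mathit{dif}$ in place of $\mathit{absent}$. Thus $\mathsf N_i$ is translated into $\mathsf H_i$.

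### 4.3 Correctness

Fix a scope $\vec{\mathsf a}$ of length $k$. A valuation $\theta$ is *admissible* if the free names of its values are standard or belong to $\vec{\mathsf a}$. We write $enc\,\theta$ for the corresponding valuation by lists of length $k+2$.

Conversely, any $\tau\in\mathbb T$ can be *read* as a code. Take its first $k+2$ list entries as $x_\bullet,x_0,x_{\mathsf a_1},\dots,x_{\mathsf a_k}$, using $0$ for missing entries, and set all other components to $x_0$. For a target valuation $\rho$, let $dec\,\rho$ be obtained by reading and decoding its values.

**Lemma 4.3 (Transfer).** *Let $C$ be a flat pure goal of $\mathsf N_2$ in scope $\vec{\mathsf a}$.*

1. *If $\theta$ is admissible and satisfies $C$, then $enc\,\theta$ satisfies $C^*$.*
2. *If $\rho$ satisfies $C^*$, then $dec\,\rho$ satisfies $C$.*

*Consequently, $C$ is satisfiable if and only if $C^*$ is.*

*Proof.* We use induction on $C$. The constraints of $\mathsf N_0$ are translated into the operations of Definition 4.1 and the condition $x_{\mathsf a_i}=x_0$. For these, (1) follows from the properties of $enc$, and (2) from Lemma 4.2(1)–(3). The propositional cases are immediate.

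*Case $A\mathrel\#X$.* For (1), if $\theta(A)$ is in scope then the first disjunct holds. Otherwise $\theta(A)=\mathsf o^\nu_n$ for a reserved constant $n$, which does not occur in $enc(\theta(X))_\bullet$. So the second disjunct holds.

For (2), the first disjunct makes $A$ decode to $\mathsf a_i$, and Lemma 4.2(2) applies. The second makes $A$ decode to $\mathsf o^\nu_{\rho(N)}$, and Lemma 4.2(5) applies. If $X$ has name type, it decodes to an inner name or to an outer name with index $\rho(F)$, so $\mathit{dif}$ suffices.

*Case $\exists X.C'$.* For (1), take a witness. Swap its free names that are neither in scope nor standard with unused standard names. This fixes $\theta$ and $\vec{\mathsf a}$, so gives an admissible witness. For (2), decode the target witness.

*Case $\mathsf{new}\ \mathsf a.C'$.* Choose $\mathsf a$ inner and outside $\vec{\mathsf a}$. For (1), it is fresh for $\theta$. The copying equations turn the encoding of $\theta$ in scope $\vec{\mathsf a}$ into its encoding in scope $\mathsf a,\vec{\mathsf a}$, so the induction hypothesis applies.

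For (2), the equations ensure that $\rho(X')$, read in the larger scope, is the same code as $\rho(X)$ read in the smaller one. Its $\mathsf a$-component equals its shape. Hence the decoded values satisfy $C'$ and are fresh for $\mathsf a$, as required.

Finally, any solution of $C$ can be made admissible by a permutation fixing $\vec{\mathsf a}$. This gives the last assertion. ∎

Given a source selection rule, we let the target select the translation of the selected subformula and finish its copying equations and auxiliary calls before proceeding. Call the steps that simulate one source step a *block*. Leftmost selection corresponds to leftmost selection, and fair rules give fair rules.

**Theorem 4.4 (Compilation).** *Let $\Delta$ be a flat program and $G$ a flat query in $\mathsf N_i$, where $i\le2$. Then $\Delta^*$ is an $\mathsf H_i$ program of size $O(|\Delta|^2)$ for a fixed signature. Under corresponding selection rules:*

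1. *$G$ succeeds, fails finitely, or has a finite search tree if and only if $G^*$ does, respectively.*
2. *The answers of $G^*$ are partitioned into finite nonempty sets, one for each answer $C$ of $G$. An admissible $\theta$ satisfies $C$ if and only if $enc\,\theta$ satisfies a member of that set. Every solution of a member decodes to a solution of $C$.*
3. *If $i=0$, the search tree of $G^*$, with blocks as edges, is isomorphic to that of $G$. A block has $O(k+1)$ steps, where $k$ is the number of names in scope and the constant depends only on $\Delta$ and $G$.*

*Proof.* Each construct is translated to a formula of size linear in that of its clause, which gives the size bound. Since $K$ is ground, a call to $zip_f$ is deterministic and takes $O(k+1)$ steps. A call to $pick$ terminates with at most $k$ alternatives.

The translation commutes with replacing an atom by a clause body, selecting a disjunct, and replacing pending goals by $\top$. Consider a sequence of source steps with residue $C$. The corresponding blocks have finitely many resolutions of their internal choices, and the disjunction of the resulting residues is equivalent to $C^*$.

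By Lemma 4.3, one of these residues is satisfiable exactly when $C$ is. If one is satisfiable, so are all the residues preceding it, since they are weaker. We therefore have a finite-to-one, depth-preserving map from the tree of blocks onto the source tree, under which answers correspond to answers. Both trees are finitely branching, so (1) follows. Lemmas 4.3 and 4.2(4) give (2).

For $i=0$ there are no internal choices. The map is then an isomorphism, giving (3). ∎

## 5. Limits of Compilation

From now on we work in the λ-signature. We write $I$ for $\lambda\mathsf c.\mathsf c$, and use $[t_1,\dots,t_n]$ in source terms for $app(t_1,\dots app(t_n,I)\dots)$. In such a list, a name $a$ abbreviates $var(a)$.

**Definition 5.1.** Fix a constraint logic program over a structure $\mathcal M$. A *faithful translation* assigns to each source variable its own tuple of target variables, of a length depending only on its type. To each pure goal $G$ without free names it assigns a target goal $G^*$ in the tuples for the free variables of $G$, such that:

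1. the translation commutes with injective renaming of variables and with conjunction;
2. $G^*$ has a finite search tree;
3. $G^*$ succeeds if and only if $G$ is satisfiable.

Section 4 gives faithful translations of $\mathsf N_i$ into $\mathsf H_i$ for $i\le2$. The definition does not require any particular representation of terms, or that equality be translated as equality.

By soundness and completeness of constraint logic programming [Jaffar et al. 1998], $G^*$ defines the finite disjunction of its answers. Moreover, if $\rho$ satisfies $G^*$ and $G\wedge H$ is unsatisfiable, then $\rho$ does not satisfy $H^*$. These are the facts we use.

### 5.1 Inequality

**Theorem 5.2.** *There is no faithful translation of $\mathsf N_1$ into $\mathsf H_0$.*

*Proof.* Suppose there is one. For any $n$, the goal

$$\bigwedge_{i\le n}A_i\approx B_i\ \wedge\bigwedge_{i<j\le n}A_i\mathrel\#B_j$$

is satisfiable. Take a solution of its translation, with values $x_i$ for $A_i$ and $y_i$ for $B_i$. Color $i<j$ by an answer of $(A\mathrel\#B)^*$ that $(x_i,y_j)$ satisfies. For large $n$, Ramsey's theorem gives $i<j<h$ with all three pairs of one color.

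That answer describes the ground instances of a pair $(l,m)$ of tuples of terms. Matching an $x$ against $l$, or a $y$ against $m$, determines values for the variables shared by $l$ and $m$. These values agree for $x_j$ and $y_h$, for $y_h$ and $x_i$, and for $x_i$ and $y_j$.

Hence $(x_j,y_j)$ is also an instance. This contradicts the unsatisfiability of $A_j\approx B_j\wedge A_j\mathrel\#B_j$. ∎

### 5.2 Freshness

A structure has the *independence property* if some first-order formula $\varphi(x,y)$ admits, for every $n$, tuples $x_1,\dots,x_n$ and $y_S$ for $S\subseteq\{1,\dots,n\}$ such that $\varphi(x_i,y_S)$ holds exactly when $i\notin S$. Finite structures, the real field and Presburger arithmetic do not have this property [Simon 2015].

**Theorem 5.3.** *If $\mathsf N_2$ has a faithful translation into constraint logic programming over $\mathcal M$, then $\mathcal M$ has the independence property. There is no faithful translation of $\mathsf N_2$ into $\mathsf H_1$.*

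*Proof.* Let $\varphi$ be the disjunction of the answers of $(A\mathrel\#X)^*$. The goal

$$\bigwedge_{S\subseteq\{1,\dots,n\}}\Bigl(X_S\approx[A_i:i\in S]\ \wedge\bigwedge_{i\notin S}A_i\mathrel\#X_S\Bigr)$$

is satisfiable, but becomes unsatisfiable on adding $A_i\mathrel\#X_S$ for any $i\in S$. A solution of its translation supplies the required tuples.

Now suppose the target is $\mathsf H_1$. In each answer, instantiate the variables that occur only in disequations by distinct new constants. By Lemma 3.2, this does not affect truth on the tuples under consideration.

Decomposing equations and disequations now expresses $\varphi$ as a Boolean combination of $b$ conditions, with $b$ independent of $n$. Each condition concerns $x$ alone, concerns $y$ alone, or equates subterms of $x$ and $y$ at fixed positions. As $y$ varies, each selects at most $n+1$ different subsets of $\{x_1,\dots,x_n\}$. Hence $2^n\le(n+1)^b$, which is false for large $n$. ∎

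### 5.3 Abstraction and swapping

**Theorem 5.4.** *There is no faithful translation of $\mathsf N_3$ into $\mathsf H_2$.*

*Proof.* Suppose that the translation of $Y\approx(A\ B)\cdot X$ has $r$ answers, and choose $n>4r^2$. Introduce $A_i,B_i$ for $i\le n$ and $X_v$ for $v\in\{0,1\}^n$. Let $G_0$ say that the $2n$ names are distinct and that $X_v$ is the list whose $i$th entry is $A_i$ or $B_i$ according to $v_i$.

For each edge of the cube, with direction $i$, even endpoint $v$ and odd endpoint $w$, add

$$X_w\approx(A_i\ B_i)\cdot X_v.$$

The resulting goal is satisfiable. Fix a solution of its translation.

An answer specifies tuples of terms $l$, $m$ and $o$ for $(A,B)$, $X$ and $Y$ respectively, together with $\mathit{dif}$ and $\mathit{absent}$ constraints. For each edge choose an answer that it satisfies and a witnessing valuation. The *kind* of the edge is this answer together with the values of the variables common to $l$ and $o$. The kind is determined by the answer and the direction. It is also determined by the answer and the odd endpoint.

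Call a kind *frequent* if it occurs in more than $n/(2r)$ directions. Each direction has at most $r$ kinds, so there are at most $2r^2$ frequent kinds. Each odd vertex meets at most $r$ kinds, so at most $n/2$ of its edges have infrequent kinds. Thus at least half of all edges have frequent kinds.

Some even vertex $v$ therefore meets at least $n/2>2r^2$ such edges. Two of them, in directions $i\ne j$, have the same kind.

Their valuations agree on the variables of $m$, because they share the endpoint $v$. They also agree on the variables common to $l$ and $o$. Give the variables of $o$ that occur in neither $l$ nor $m$ distinct new constants as values, the same in both valuations. By Lemma 3.2, both still satisfy the answer. They now give $o$ the same value, while their values for $l$ and $m$ are unchanged.

We have thus satisfied the translation of

$$G_0\ \wedge\ Y\approx(A_i\ B_i)\cdot X_v\ \wedge\ Y\approx(A_j\ B_j)\cdot X_v$$

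for a new variable $Y$. But this goal is unsatisfiable. ∎

## 6. The Four Constraint Languages

For a set $\mathcal R$ of relations, let $\mathsf N_0+\mathcal R$ be $\mathsf N_0$ with those relations as additional constraints. Languages are *equivalent* if they define the same relations.

Every type embeds into $exp$ by using $var$ and $lam$. These embeddings are definable in $\mathsf N_0$, commute with permutations and preserve free names. So it suffices to classify relations on $exp$.

Over $\mathsf N_0$, inequality of names generates $\mathsf N_1$, and $A\mathrel\#X$ generates $\mathsf N_2$. The relation $Y\approx\langle A\rangle X$ generates $\mathsf N_3$, because

$$\begin{aligned}
A\mathrel\#X&\iff\mathsf{new}\ \mathsf b.\ \langle A\rangle X\approx\langle\mathsf b\rangle X,\\
Y\approx(A\ B)\cdot X&\iff\langle A\rangle\langle B\rangle X\approx\langle B\rangle\langle A\rangle Y.
\end{aligned}$$

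Fix a relation $R$ on $exp$ definable in $\mathsf N_3$. We will try to simplify its definition in three stages. Whenever a simplification is impossible, the obstruction will define one of these three generators.

### 6.1 Patterns

*Meta-terms*, taken modulo α-equivalence, are given by

$$p::=var(\mathsf c)\mid app(p,p')\mid lam(\langle\mathsf c\rangle p)\mid Z(\mathsf c_1,\dots,\mathsf c_m),$$

where the arguments of a metavariable $Z$ are distinct. Arguments count as occurrences of names. A *pattern* is a tuple of meta-terms.

An instantiation $\theta$ assigns to $Z$ an abstraction $\langle\vec{\mathsf c}\rangle u$, and replaces $Z(\vec{\mathsf d})$ by $u[\vec{\mathsf d}/\vec{\mathsf c}]$, avoiding capture. This is ordinary second-order substitution. With $\theta$ ranging over ground instantiations and $\pi$ over permutations, define

$$|P|=\{\pi\cdot(P\theta):fn(P)\mathrel\#\theta\},\qquad\|P\|=\{\pi\cdot(P\theta):\theta\text{ arbitrary}\}.$$

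**Lemma 6.1.** *One can compute a finite set of patterns $Q$ such that $R$ is the union of the sets $|Q|$. Given a pattern $P$ and a number $d$, one can express $|P|$ as a finite union of sets $|P'|$ in which every metavariable occurs at depth greater than $d$.*

The proof is a routine use of nominal unification and appears in Appendix A.

Let $\mathcal Q$ consist of the patterns for $R$ and their images under permutations. Thus $\vec t\in R$ exactly when $\vec t=Q\eta$ for some $Q\in\mathcal Q$ and ground $\eta$ with $fn(Q)\mathrel\#\eta$. Let $d$ bound the depths of the nodes of these patterns. Call a pattern *deep* if all its metavariables occur at depth greater than $d$.

When discussing subterms of a pattern, we name its binders freshly for its free names and for any instantiation under consideration. An instantiation $\theta$ is *separating* for $P$ if, for all subterms $p,p'$ of $P$ and permutations $\pi$,

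$$fn(p)\subseteq fn(p\theta),\qquad\text{and}\qquad\pi\cdot(p\theta)=p'\theta\ \text{ implies }\ \pi\cdot p=p'.$$

For each metavariable $Z$ choose a *tag* $e_Z$. Tags are distinct closed terms, contain no $app$, and are larger than $P$. A *tagged* instantiation has the form

$$\theta(Z)=\langle\vec{\mathsf c}\rangle[e_Z,\vec{\mathsf c},u_Z].$$

For a ground term $u$, let $\theta_u$ be the tagged instantiation with every $u_Z=u$ and $\vec{\mathsf c}$ fresh for $u$.

**Lemma 6.2.** *Every tagged instantiation is separating. This remains true if two metavariables of equal arity share a tag, provided no permutation takes an instantiated occurrence of one to an instantiated occurrence of the other. If $p$ contains a metavariable and $\pi\cdot(p\theta_u)=p'\theta_u$, then $\pi\cdot u=u$.*

*Proof.* Free names are retained because all arguments are listed. Suppose $\pi\cdot(p\theta)=p'\theta$, and use induction on $p$.

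If exactly one of $p,p'$ is a metavariable $Z$, the other has the form $app(p_1,p_2)$ with $p_1\theta=e_Z$. Since $e_Z$ contains no $app$, the term $p_1$ contains no metavariable. It is then too small to equal $e_Z$.

If both are metavariables, the tags and the proviso show that they are the same one. Comparing the lists shows that $\pi$ maps arguments to arguments and, for $\theta_u$, fixes $u$.

If neither is a metavariable, they have the same constructor and the induction hypothesis applies. For $lam$, choose the same binder on both sides, fresh for $\pi$ and $\theta$. ∎

### 6.2 Matching

A *match* for $P$ is a pair $(Q,\eta)$ such that $Q\in\mathcal Q$, $fn(Q)\mathrel\#\eta$, and $P=Q\eta$. Here $\eta$ assigns abstractions of meta-terms to the metavariables of $Q$.

Call a metavariable $V$ of $Q$ *open* if $\eta(V)$ contains a metavariable. A name $\mathsf w$ is *safe* if either $\mathsf w\notin fn(Q)$, or each open $V$ has an index $j$ such that $\mathsf w$ is the $j$th argument at every occurrence of $V$.

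**Lemma 6.3.** *Let $P$ be deep.*

1. *If $P$ has a match for which all names in $fn(P)\cap fn(\theta)$ are safe, then $P\theta\in R$. In particular, if $P$ has any match, then $|P|\subseteq R$.*
2. *If $\theta$ is separating and $P\theta\in R$, then $P$ has a match. If $\theta=\theta_u$, it has one for which all names in $fn(u)$ are safe.*

*Proof.* (1) Apply to the match a permutation fixing $fn(P)$, so that $fn(Q)\cap fn(\theta)\subseteq fn(P)$. We have $P\theta=Q(\eta\theta)$.

A name $\mathsf w\in fn(Q)$ can be free in $(\eta\theta)(V)$ only if $V$ is open and $\mathsf w\in fn(\theta)$. It is then safe. Replace its free occurrences in $(\eta\theta)(V)$ by the $j$th formal parameter. That parameter is always instantiated by $\mathsf w$, so the instance of $Q$ is unchanged. After these replacements the instantiation is fresh for $fn(Q)$. Hence $P\theta\in R$.

(2) Write $P\theta=Q\eta'$ with $fn(Q)\mathrel\#\eta'$. Since $P$ is deep, the constructors of $Q$ form an initial part of $P$. Give corresponding binders the same names, all distinct and fresh.

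If $V(\vec{\mathsf d})$ occurs at position $q$ of $Q$, then $\vec{\mathsf d}\mathrel\#\eta'(V)$, and so

$$\eta'(V)=\langle\vec{\mathsf d}\rangle(P|_q\,\theta).$$

Suppose $V(\vec{\mathsf d}')$ occurs at $q'$. Choose a permutation $\pi$ that takes $\vec{\mathsf d}$ to $\vec{\mathsf d}'$ and moves only names in these lists. It fixes $\eta'(V)$, so $\pi\cdot(P|_q\theta)=P|_{q'}\theta$. Separation gives $\pi\cdot P|_q=P|_{q'}$.

Separation also gives $fn(\langle\vec{\mathsf d}\rangle P|_q)\subseteq fn(\eta'(V))$, and $\pi$ fixes these names. Therefore

$$\langle\vec{\mathsf d}\rangle P|_q=\langle\vec{\mathsf d}'\rangle P|_{q'}.$$

Taking this common value as $\eta(V)$ defines a match.

Finally, let $\theta=\theta_u$, let $V$ be open, and let $\mathsf w\in fn(u)\cap fn(Q)$. Then $\mathsf w$ is free in $P|_q\theta_u$ but not in $\eta'(V)$, so $\mathsf w=\mathsf d_j$ for some $j$. By Lemma 6.2, $\pi\cdot u=u$. A permutation fixing a λ-term fixes each of its free names, so $\mathsf d'_j=\mathsf w$ as well. Thus $\mathsf w$ is safe. ∎

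### 6.3 Three simplifications

A *renaming* is a map on names, not necessarily injective, applied to free occurrences without capture.

**Proposition 6.4.** *One can compute $i\le3$ such that $\mathsf N_0+\{R\}$ is equivalent to $\mathsf N_i$.*

*Proof.* By Lemma 6.1, write $R$ as a finite union of sets $|P|$ with $P$ deep. The family $\mathcal Q$ remains fixed throughout.

**Stage 1: abstraction.** Suppose that some $\mathsf w\in fn(P)$ is the $j$th argument at some, but not all, occurrences of a metavariable $Z$. Form $P'$ by using $Z_1$ at those occurrences and $Z_2$ at the others. Then $|P|\subseteq|P'|$.

If $P'$ has a match, then $|P'|\subseteq R$ and we replace $P$ by $P'$. This can happen only finitely often, since it increases the number of metavariables without adding occurrences.

Suppose instead that $P'$ has no match. We define $Y\approx\langle A\rangle X$ from $R$. Given values for $A,X,Y$, rename $P'$ so that $\mathsf w$ is $A$ and all its other free and bound names are fresh for $A,X,Y$. Let $\theta$ be tagged, with $Z_1,Z_2$ sharing a tag, with

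$$u_{Z_1}=[lam(Y),(\langle A\rangle X)@\mathsf c_j],\qquad u_{Z_2}=[lam(Y),Y@\mathsf c_j],$$

and with $I$ used for the remaining metavariables.

The statement $P'\theta\in R$ is expressible in $\mathsf N_0+\{R\}$. Quantify the names other than $A$ by $\mathsf{new}$. The name $A$ is then needed only in $var(A)$. At an occurrence of $Z_1$, the last entry is simply $X$. At an occurrence of $Z_2$, it is $Y@\mathsf b$ for a $\mathsf{new}$-quantified $\mathsf b$, which is expressed by $\exists W.\,Y\approx\langle\mathsf b\rangle W\wedge\cdots$.

If $Y=\langle A\rangle X$, then $\theta(Z_1)=\theta(Z_2)$ and $fn(P)\mathrel\#\theta$. Hence $P'\theta\in|P|\subseteq R$.

Conversely, suppose $P'\theta\in R$. Since $P'$ has no match, $\theta$ is not separating. By Lemma 6.2, some $\pi$ takes an instantiated occurrence of $Z_1$ to one of $Z_2$. Thus, for some $\mathsf b\mathrel\#Y$,

$$\pi(A)=\mathsf b,\qquad\pi\cdot Y=Y,\qquad\pi\cdot X=Y@\mathsf b.$$

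It follows that $\pi\cdot\langle A\rangle X=Y=\pi\cdot Y$, so $Y=\langle A\rangle X$. In this case we return $i=3$.

Otherwise the splitting ends with every pattern *uniform*: each argument position of a metavariable holds either the same free name at all occurrences, or a bound name at all occurrences.

For uniform $P$, the set $|P|$ is definable in $\mathsf N_2$ as follows.

- Existentially quantify a variable $A_{\mathsf w}$ for each $\mathsf w\in fn(P)$, and require these to be distinct.
- For each $Z$, existentially quantify an abstraction $\hat Z$ over its bound-name argument positions. Require $A_{\mathsf w}\mathrel\#\hat Z$ whenever $\mathsf w$ is not an argument of $Z$.
- Within these quantifiers, introduce the binders of $P$ by $\mathsf{new}$. Construct the tuple, opening $\hat Z$ at the appropriate bound names at each occurrence.

Omitting the constraints $A_{\mathsf w}\mathrel\#\hat Z$ gives a definition of $\|P\|$ in $\mathsf N_1$.

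**Stage 2: freshness.** For each match of $P$, take the set of unsafe names in $fn(P)$. Let $\mathcal U$ be the family of these sets. Lemmas 6.2 and 6.3 give

$$P\theta_u\in R\iff U\cap fn(u)=\varnothing\ \text{ for some }U\in\mathcal U.\tag{1}$$

The family is nonempty because $P\theta_I\in|P|\subseteq R$. If $\varnothing\in\mathcal U$, then $\|P\|\subseteq R$ by Lemma 6.3(1).

Otherwise choose a minimal $U\in\mathcal U$ and a name $\mathsf w\in U$. Given $A$ and $X$, rename $\mathsf w$ to $A$ and choose all other names of $P$ fresh for $A,X$. Put $u=[X,\vec{\mathsf v}]$, where $\vec{\mathsf v}$ lists $fn(P)\setminus U$.

A member of $\mathcal U$ disjoint from $fn(u)$ must be contained in $U$, and so must equal $U$. By (1), $P\theta_u\in R$ holds exactly when $A\mathrel\#X$. As in Stage 1, this statement is expressible in $\mathsf N_0+\{R\}$. We return $i=2$.

**Stage 3: inequality.** In the remaining case, $R$ is the union of the sets $\|P\|$, and is definable in $\mathsf N_1$. Delete the distinctness constraints from these definitions, obtaining a relation $R'\supseteq R$ definable in $\mathsf N_0$.

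The relation $R'$ is closed under renaming, as one sees by renaming the values of the $A_{\mathsf w}$ and $\hat Z$. Each tuple in $R'$ is a renaming of one in $R$: first use distinct fresh values for the $A_{\mathsf w}$, then rename them to their intended values. So if $R$ is closed under renaming, then $R=R'$ and we return $i=0$.

If it is not, there are $\vec t\in R$ and distinct $\mathsf a,\mathsf b$ with $\vec t[\mathsf b/\mathsf a]\notin R$. This is because every renaming of a tuple is a composite of permutations and identifications of two names. Let $\vec{\mathsf c}$ list the other free names and the binders of $\vec t$, with binders chosen fresh. Then

$$\mathsf{new}\ \vec{\mathsf c}.\ R(\vec t[A/\mathsf a,B/\mathsf b])$$

holds exactly when $A\ne B$. We return $i=1$.

**Effectiveness.** Membership of ground tuples in $R$ is decidable by Lemma 6.1 and matching. By Lemma 6.3, a deep pattern $P$ has a match exactly when $P\theta_I\in R$. Likewise, $\|P\|\subseteq R$ exactly when $P\theta_u\in R$ for $u$ a list of $fn(P)$. These tests decide Stages 1 and 2.

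For Stage 3, $R'$ is a finite union of sets $\|P''\|$, where $P''$ is obtained from some $P$ by deleting free-name arguments and identifying free names. These patterns are deep, so the second test decides whether $R'\subseteq R$. ∎

### 6.4 Summary

**Theorem 6.5 (Classification).** *Let $\mathcal R$ be any set of relations over the λ-signature that are definable in $\mathsf N_3$.*

1. *The language $\mathsf N_0+\mathcal R$ is equivalent to exactly one $\mathsf N_i$. For finite $\mathcal R$, the index $i$ is computable from the definitions.*
2. *For $j\le2$, it has a faithful translation into $\mathsf H_j$ if and only if $i\le j$.*
3. *If $i\ge2$, it has no faithful translation into any constraint domain without the independence property.*
4. *We have $i=0$ if and only if every relation in $\mathcal R$ is closed under renaming.*

*Proof.* Take the largest index that Proposition 6.4 assigns to a member of $\mathcal R$, or $0$ if $\mathcal R$ is empty. Equivalent languages admit faithful translations into the same targets, by replacing constraints with their definitions. Theorems 4.4 and 5.2–5.4 now give (2), (3) and the uniqueness in (1).

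For (4), a renaming commutes with the operations of $\mathsf N_0$ when the $\mathsf{new}$-quantified names are chosen fresh for it. By induction on goals, closure under renaming therefore passes from $\mathcal R$ to every relation definable in $\mathsf N_0+\mathcal R$. Inequality is not closed under renaming. ∎

## 7. Applications

### 7.1 Nominal unification

Flatten a nominal unification problem of size $n$ with $k$ names, translate it, and unfold the calls to $zip$. The result is a first-order unification problem of size $O(n(k+1))$. By Lemma 4.3, it is solvable exactly when the original is, and its most general unifier describes the original solutions up to a permutation fixing those names. Any linear first-order unification algorithm thus gives the known quadratic bound [Calvès and Fernández 2010; Levy and Villaret 2012].

### 7.2 Negation as failure

Cheney and Momigliano [2017] point out that negation as failure lacks a semantic account in nominal logic programming. Compilation supplies one for $\mathsf N_0$, in terms of the Clark completion of the compiled program.

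**Corollary 7.1.** *For a flat program $\Delta$ and flat query $G$ in $\mathsf N_0$, the following are equivalent:*

1. *$G$ fails finitely under some selection rule;*
2. *$G$ fails finitely under every fair selection rule;*
3. *$comp(\Delta^*)\models\neg\exists G^*$.*

*Proof.* Disjunctions can be replaced by auxiliary predicates, making $\Delta^*$ a definite program. For such programs, finite failure implies that the completion refutes the query [Clark 1978]. Conversely, if the completion refutes it, every fair search tree fails finitely [Jaffar et al. 1983]. Apply Theorem 4.4(1). ∎

### 7.3 Equivariant resolution

Full nominal logic programming also allows clauses quantified by $\mathsf{new}$. It resolves against them using the constraint $t\sim u$, equality up to a permutation. Either feature defines abstraction over an unknown name. The clause $\mathsf{new}\ \mathsf a.\forall X.\,abs(\mathsf a,X,\langle\mathsf a\rangle X)$ does so directly, and

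$$Y\approx\langle A\rangle X\iff\mathsf{new}\ \mathsf b.\ \exists W.\ Y\approx\langle\mathsf b\rangle W\wedge[A,X,lam(Y)]\sim[\mathsf b,W,lam(Y)].$$

Theorems 5.3 and 5.4 therefore apply to equivariant resolution. A faithful implementation needs a domain with the independence property, and $\mathit{dif}$ and $\mathit{absent}$ are not enough.

## 8. Comparison with Previous Work

### 8.1 Representations of binding

Storing at a binder the positions of its variable is an established idea. It underlies the maps of Sato et al. [2013] and the e-summaries of Maziarz et al. [2021], and is related to the co-de Bruijn syntax of McBride [2018]. Our codes borrow this idea.

Those representations are designed for fully known terms, and their operations distinguish cases according to where variables occur. We keep every map at full size and carry the shape as a separate entry. Freshness then becomes an equation, and all operations apply to unknown terms. Lemma 4.2 is what permits unrestricted first-order unification on the result.

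### 8.2 Nominal and higher-order unification

Cheney [2005] and Levy and Villaret [2012] give reductions between nominal and higher-order pattern unification. Gacek [2010] translates αProlog to a logic with higher-order abstract syntax. In each case the target has built-in binding. Our patterns and Lemma 6.1 adapt these translations.

Calvès and Fernández [2010] relate nominal terms to first-order terms in order to extend a first-order unification algorithm with permutations and freshness. Theorem 4.4 uses first-order unification unchanged, and covers recursive programs that generate unboundedly many names.

Cheney [2010] and Lakin [2011] give solvers and NP-hardness results for constraints with unknown names. Such hardness results do not rule out faithful translations, which may branch. We know of no earlier classification of nominal constraint languages or lower bounds like those in Section 5.

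### 8.3 Comparing languages

Comparing languages by compositional embeddings follows de Boer and Palamidessi [1994]. The use of an encoding and a decoding to transfer satisfiability is a form of primitive positive construction [Barto et al. 2018]. The obstruction in Theorem 5.2 is the model-theoretic notion of an equation [Pillay and Srour 1984], and that in Theorem 5.3 is Shelah's independence property [Simon 2015].

## 9. Conclusions

Binding, α-equivalence and fresh name generation can be compiled to first-order unification while preserving the search behavior of name-restricted new-goal programs. The additional strength of nominal logic programming comes from unknown names. Over λ-terms, that strength has exactly three levels within $\mathsf N_3$, and Theorem 6.5 determines which of them the usual tree constraints can support.

Several questions remain. We have bounded resolution steps but have not measured an implementation, nor shown that the linear overhead is necessary. The classification does not cover arbitrary relations defined using $\sim$. Extending the compilation to the hypothetical goals of $L_\lambda$ is also left open.

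## Appendix A. Proof of Lemma 6.1

First observe that, for any finite $W\supseteq fn(P)$,

$$|P|=\{\pi\cdot(P\theta):W\mathrel\#\theta\}.\tag{2}$$

Indeed, if $fn(P)\mathrel\#\theta$, a permutation fixing $fn(P)$ moves the free names of $\theta$ away from $W$.

**Normal form.** Take a pure goal defining $R$. Working from the outside inward, replace $\mathsf{new}\ \mathsf a.G$ by $\exists A.\,A\mathrel\#\vec Y\wedge G[A/\mathsf a]$, where $\vec Y$ lists the other free variables. Repeatedly replace each variable of abstraction type by $\langle A\rangle X$ for new existential variables $A,X$. Distribute disjunctions and move existential quantifiers to the front.

All variables now have type $id$ or $exp$, and those of type $id$ are existential. Enumerate the possible equality patterns among the latter. For each pattern, replace the equality classes by distinct names, forming a set $W$.

This gives finitely many name-restricted unification problems. By equivariance, $R$ is the closure under permutations of their solution sets, projected to the original free variables.

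We use the following theorem of Urban et al. [2004]. Solvability of such a problem is decidable, and a solvable problem has a computable most general solution $(\nabla,\sigma)$ using no new names. Here $\nabla$ consists of constraints $\mathsf a\mathrel\#Z$, and $\sigma$ assigns terms that may contain suspended permutations $\pi\cdot Z$. The ground solutions are exactly the instances of $\sigma$ that satisfy $\nabla$.

For each remaining variable $Z$, let $\vec{\mathsf c}_Z$ list the names $\mathsf c\in W$ for which $\mathsf c\mathrel\#Z$ is not in $\nabla$. In the tuple that $\sigma$ assigns to the free variables, replace $\pi\cdot Z$ by $Z(\pi\cdot\vec{\mathsf c}_Z)$. Call the resulting pattern $Q$.

A value $t$ for $Z$ satisfying $\nabla$ corresponds to the abstraction $\langle\vec{\mathsf c}_Z\rangle t$, which is fresh for $W$. Every such abstraction arises in this way. Hence the projected solutions are the tuples $Q\theta$ with $W\mathrel\#\theta$. By (2), their closure under permutations is $|Q|$.

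**Deepening.** Fix a metavariable $Z$ of $P$, and distinguish cases on the head of the body of $\theta(Z)$, where $fn(P)\mathrel\#\theta$. Replace every occurrence $Z(\vec{\mathsf d})$ according to the case:

- by $app(Z_1(\vec{\mathsf d}),Z_2(\vec{\mathsf d}))$, for an application;
- by $lam(\langle\mathsf b\rangle Z_1(\vec{\mathsf d},\mathsf b))$, for an abstraction;
- by $var(\mathsf d_j)$, for the $j$th formal parameter;
- by $var(\mathsf e)$, for a name $\mathsf e\notin fn(P)$.

In the last case, also append $\mathsf e$ to the arguments of every other metavariable, since their values may contain it. Up to permutation, a single choice of $\mathsf e$ suffices.

By (2), $|P|$ is the union of the sets described by the resulting patterns. Expanding every metavariable once increases the least depth of a metavariable, unless none remains. After $d+1$ rounds, the patterns have the required form. ∎
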